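# Optimal Heavy-Traffic Response Time for Continuous Multiresource Jobs under a Pooling Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous multiresource-job (MRJ) model, each job holds continuously distributed amounts of several resources while it runs. Throughput-optimal policies are known for this model, but existing optimality results for mean response time need finitely many job classes.

We determine the optimal mean response time at load $1-\varepsilon$, as $\varepsilon\to0$, for preemptive systems with time-sharing and one bottleneck resource. We assume that requirements have a bounded density, that the bottleneck requirement $V_1$ is bounded away from zero, and that a pooling condition holds at $r=\lfloor 1/\mathbb E V_1\rfloor\ge2$. Durations are independent of requirements and have a general law with finite mean. They may be known, or unknown with a regular Gittins rank. The optimum is
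$$\Theta\big(\mathbb E T^{\rm pool}+\varepsilon^{-1/(r-1)}\big),$$
where $\mathbb E T^{\rm pool}$ is the optimum of the resource-pooled M/G/1 queue. When the first term dominates, our policy is optimal including the leading constant. For known durations with tail exponent $\alpha$, the dominant term changes at $(\alpha-2)(r-2)=1$. We verify the pooling condition for explicit examples with $r=3$. We also verify it for every such continuous density with a unique bottleneck, provided the server is large enough and $1/\mathbb E V_1$ is not an integer.

## 1 Introduction

Jobs in a computing cluster request CPU, memory and other resources, and two jobs seldom request the same amounts. Yao, Kowalik and Grosof [1] model this with a continuous requirement distribution. They show that suitably discretized MaxWeight policies are throughput-optimal.

Their motivation, however, is delay: class-based theory describes such systems only at impractically long queues. They study response time by simulation, which leaves the following question.

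> *What is the smallest achievable mean response time in the continuous MRJ model, and which policy achieves it?*

A natural benchmark pools the bottleneck resource into one fast server, scheduled by Shortest Remaining Processing Time (SRPT) or by the Gittins policy. Known results attain this benchmark in some finite-class systems, where a stock of jobs from each class lets the scheduler fill the bottleneck exactly [4, 5]. With continuous requirements, almost surely no set of jobs fills it exactly. The scheduler must hold enough jobs to find nearly perfect subset sums, while still serving small jobs first.

We answer the question for systems with one bottleneck that satisfy a pooling condition. Our policy, *Replay*, simulates the optimal pooled queue and reproduces its decisions with a short lag. It completes each job chosen by the simulation to a nearly full set, using recent arrivals as fillers. The service given to fillers is service that the simulation will soon ask for anyway.

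The resulting extra delay has order $\varepsilon^{-1/(r-1)}$, where $r$ is the mean number of jobs in a full server, rounded down. No policy has mean response time of smaller order. This has two consequences.

- With exponential durations, as in [1], the pooling condition with $r\ge3$ makes the pooled benchmark asymptotically attainable, whatever the number of resources.
- With known and sufficiently heavy-tailed durations, every policy is polynomially worse than the benchmark.

The remaining sections are as follows.

- Section 2 discusses earlier work.
- Section 3 gives the model, the pooling condition and the policy.
- Section 4 states the results.
- Section 5 proves them.

## 2 Prior Work

### 2.1 Multiserver-Job and Multiresource-Job Scheduling

For one resource and a general requirement distribution, Psychas and Ghaderi [2] characterize the maximum throughput and give oblivious policies achieving constant fractions of it. Yao et al. [1] give throughput-optimal families for several resources and Lipschitz densities.

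With finitely many classes, Stolyar [3] shows that MaxWeight minimizes heavy-traffic workload under complete resource pooling. For server needs that divide the number of servers, Grosof, Scully, Harchol-Balter and Scheller-Wolf [4] come within an additive $O(\log(1/\varepsilon))$ of the pooled mean response time.

The closest result to ours is by Xie, Scully, Righter and Grosof [5], who prove heavy-traffic optimality of mean response time in the generalized switch. They assume complete resource pooling, known durations bounded away from $0$ and $\infty$, and independence of a job's class and pooled size.

| Work | Requirements | Durations | Guarantee |
|---|---|---|---|
| [1] | Continuous, Lipschitz density | Exponential | Throughput |
| [4] | Divisors of the capacity | General, known or unknown | Mean response time |
| [5] | Finitely many classes, pooling | Known, bounded | Mean response time |
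| This paper | Continuous, pooling | General, known or unknown | Mean response time |

### 2.2 Related Techniques

The comparison with a pooled queue follows [4, 5]. Shah, Walton and Zhong [6] schedule switched networks by tracking a simulated system. Holding back jobs to prevent idleness is the safety-stock idea of, for example, Bell and Williams [7].

Our pooling condition resembles the interior condition of Courcoubetis and Weber [8] for discrete bin packing. Moment arguments for nearly perfect subset sums go back at least to Karmarkar, Karp, Lueker and Odlyzko [9]. To verify the pooling condition we use a theorem of Wang and Wang [10].

## 3 Model

### 3.1 The Continuous MRJ System

A server has $d$ resources, each of capacity $1$. It starts empty, and jobs arrive as a Poisson process of rate $\lambda$. Each job has a requirement $V\in(0,1]^d$ and an independent duration $D>0$ with $\mathbb ED=1$. These are i.i.d. across jobs. Requirements are observed on arrival. Durations are either *known*, meaning observed on arrival, or *unknown*, meaning that only their law is available.

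**Standing assumption.** $V$ has a bounded density $f$, and $V_1\ge v_{\min}>0$.

Let $\mathcal V$ be the support of $V$, and let $\bar v=\operatorname{ess\,sup}V_1$. Resource 1 is the bottleneck, and we write
$$\lambda\,\mathbb EV_1=1-\varepsilon .$$

A set of jobs is *feasible* if its total requirement is at most $1$ in every resource. It is *$\delta$-full* if it is feasible and uses at least $1-\delta$ of resource 1. A job's *age* is the service it has received. *Work* means service time multiplied by $V_1$.

Service is preempt-resume. A policy may time-share among feasible sets, as in processor sharing. With known durations this is only a convenience: running the sets of each unit interval consecutively in the next interval delays each job by at most $2$.

If $T_j$ is the response time of job $j$ under policy $\pi$, we set
$$\mathbb ET^\pi=\limsup_{t\to\infty}\frac1{\lambda t}\,\mathbb E\sum_{j\text{ arrives by }t}T_j .$$
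Other averages over jobs are defined in the same way. Let $\mathbb ET^*$ be the infimum over nonanticipating policies. Constants may depend on the laws of $V$ and $D$, but not on $\varepsilon$ or $\delta$.

### 3.2 The Pooled System

The *pooled system* is the speed-1 M/G/1 queue with job sizes $V_1D$. The Gittins policy serves the job of least *rank*. The rank at age $a$ is $V_1G(a)$. For known durations $G(a)=D-a$, which gives SRPT. For unknown durations,
$$G(a)=\inf_{b>a}\frac{\mathbb E[\min(D,b)-a\mid D>a]}{\mathbb P(D\le b\mid D>a)} .$$
In the latter case we assume the usual piecewise regularity of the rank that makes the policy well defined [12, Appendix B]. It holds for exponential durations, where $G\equiv1$.

Let $\mathbb ET^{\rm pool}$ be the mean response time under Gittins. We use four known facts.

- **(G1)** Gittins minimizes mean response time among nonanticipating policies [11, Theorem V.1]. Comparison with processor sharing gives $\mathbb ET^{\rm pool}\le1/\varepsilon$.
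- **(G2)** From any state, the work a job needs until it completes or reaches rank at least $x$ has mean at most $x$ [11, Section VI]. Applying this at every later age bounds the second moment by $2x^2$.
- **(G3)** Call a job *recycled* if its rank is below $x$ after having reached $x$. At most one job is recycled at any time [12, Section 4.4].
- **(G4)** The mean response time of a job with given initial information and size $s$ has the form
$$\frac{\lambda c_0}{(1-\lambda c_1)(1-\lambda c_2)}+\int_0^s\frac{da}{1-\lambda c_3(a)} .$$
The $c_i\ge0$ do not depend on $\lambda$, and $c_1,c_2,c_3\le\mathbb EV_1$ [12, Theorem 5.5].

Every MRJ policy does work at total rate at most $1$, so the pooled server can imitate it. By (G1),
$$\mathbb ET^*\ge\mathbb ET^{\rm pool}.\tag{1}$$

### 3.3 The Pooling Condition

Fix an integer $r\ge2$ and $v\in\mathcal V$. A *$v$-option* is a tuple $(z_1,\dots,z_m;g)$ with $m\ge r$, $z_i\in\mathcal V$ and $g\in\{0,1\}$, such that $z_1+\dots+z_m+gv$ is at most $1$ in every resource and equals $1$ in resource 1.

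**Definition 1.** Condition $\mathrm P(r)$ holds if there is $\theta>0$ such that, for every $v\in\mathcal V$, some measure $\beta_v$ on $v$-options satisfies
$$\int\sum_{i=1}^m\mathbf 1\{z_i\in\cdot\}\,d\beta_v=\mathbb P(V\in\cdot),\qquad \beta_v\{g=1\}\ge\theta .$$

In words, the arriving jobs can be packed in groups of at least $r$ without wasting the bottleneck, after a small stream of any one requirement is added. This is a continuous counterpart of complete resource pooling.

Put $\gamma=\theta v_{\min}/2$. Counting work gives a lower bound on the total mass of $\beta_v$, and counting jobs gives an upper bound:
$$\mathbb EV_1+2\gamma\le|\beta_v|\le1/r.\tag{2}$$
In particular, $\mathrm P(r)$ requires $r<1/\mathbb EV_1$.

### 3.4 The Replay Policy

Replay has a precision $\delta$, a frame length $n$ and a rank threshold $x$. Section 5.2 specifies $n$ and $x$.

**The reference.** The *reference* is the pooled system under Gittins, slowed to speed $1-2\delta$ and fed with the same jobs. Let $a_j(s)$ be the age of job $j$ in the reference at time $s$. Let $b_j(t)$ be its age in the real system at time $t$.

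**Fillers.** The *head* $h_j$ of job $j$ is the smaller of $D_j$ and the first age at which its rank is at least $x$. *Frame* $k$ is the interval $[kn,(k+1)n)$. The policy idles in frame $0$. For $k\ge1$, the *batch* of frame $k$ consists of the jobs arriving in $[(k-1)n,kn)$. During frame $k$, a job of this batch is a *filler* as long as $b_j<h_j$.

**The guest.** During frame $k\ge 1$, the *replay clock* is
$$\sigma(t)=\max\{s\le(k-1)n:\ a_j(s)\le b_j(t)\text{ for all }j\}.$$
The real system has observed everything that the reference observed by time $\sigma(t)$. So the clock can be computed even when durations are unknown.

If $\sigma(t)=(k-1)n$, the policy is *caught up* and idles until the frame ends. Otherwise, just after time $\sigma(t)$ the reference serves a job with $a_j(\sigma(t))=b_j(t)$. This job is the *guest*. It arrived before the current batch.

**The service rule.** Let $A$ be the set of fillers and $v$ the guest's requirement. Consider all $\delta$-full sets $e$ that consist of a nonempty subset of $A$, with or without the guest. Define
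$$\nu(A,v)=\max\Big\{\sum_e w_e:\ w\ge0,\ \sum_{e\ni j}w_e\le1\text{ for all }j\in A\Big\},\qquad \nu_*(A)=\inf_{v\in\mathcal V}\nu(A,v).$$
Replay takes a maximizer $w$ and time-shares among the sets $e$ in proportion to $w_e$. It idles if $w=0$.

If the reference shares its server, there may be several guests. Replay then takes a convex combination of their maximizers, chosen so that the guests advance in the same proportions as in the reference. If some maximizer gives its guest no service, Replay uses that one alone. In all cases each filler has weight at most $1$, and the total weight is at least $\nu_*(A)$.

Fillers are served only within their heads, and guests advance in step with the clock. Hence
$$a_j(\sigma(t))\le b_j(t)\le\max\{a_j(\sigma(t)),h_j\}.\tag{3}$$

## 4 Main Results

The assumptions of Sections 3.1 and 3.2 are in force throughout. All limits are as $\varepsilon\to0$, with the laws of $V$ and $D$ fixed.

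**Theorem 1 (Optimal mean response time).** *Suppose that $r=\lfloor1/\mathbb EV_1\rfloor\ge2$ and that $\mathrm P(r)$ holds. For known or unknown durations,*
$$\mathbb ET^*=\Theta\big(\mathbb ET^{\rm pool}+\varepsilon^{-1/(r-1)}\big).$$
*If $\varepsilon^{1/(r-1)}\mathbb ET^{\rm pool}\to\infty$, then Replay with a suitable $\delta$ satisfies $\mathbb ET^{\rm Replay}\sim\mathbb ET^*\sim\mathbb ET^{\rm pool}$.*

Theorem 1 follows from the next two bounds, as shown in Section 5.6.

**Theorem 2 (Upper bound).** *Suppose that $\mathrm P(r)$ holds for some $r\ge2$. There are $C$ and $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $0<\delta\le\varepsilon/4$,*
$$\mathbb ET^{\rm Replay}\le\Big(1+\frac{12\delta}{\varepsilon}\Big)\mathbb ET^{\rm pool}+C\delta^{-1/(r-1)} .$$

*Proof sketch.* In a batch of $N$ jobs, a job lies in about $\delta N^{r-1}$ sets of $r$ jobs that are $\delta$-full. Once this number is a large constant, the batch can keep the server $\delta$-full for a whole frame, whichever guests appear. Replay then works faster than the reference whenever it is behind. The only work it does out of order is on heads, and the reference has little head work waiting. The full proof occupies Sections 5.1–5.3.

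**Theorem 3 (Lower bound).** *Let $r\ge2$ be an integer with $1/\mathbb EV_1<r+1$. There are $c>0$ and $u<\bar v$ such that every policy $\pi$ with finite mean response time satisfies*
$$\mathbb ET^\pi\ge\mathbb E[T^\pi;V_1\le u]\ge c\,\varepsilon^{-1/(r-1)}.$$
*This holds even if $\pi$ knows the future.*

We prove this in Section 5.4. The next theorem, proved in Section 5.5, shows that the pooling condition holds widely, with the largest $r$ that (2) allows.

**Theorem 4 (The pooling condition).**

*(a) Let $U$ satisfy the standing assumption, with a density bounded below by a positive constant on some open set. Suppose that $\mathbb EU_1>\mathbb EU_l$ for all $l\ge2$. For all sufficiently large $k$, the requirement $V=U/k$ satisfies $\mathrm P(r)$ with $r=\lceil1/\mathbb EV_1\rceil-1$.*

*(b) Let $d=1$, $V\sim\mathrm{Unif}[a,b]$, and $r<1/\mathbb EV<r+1$ with $r\ge3$. Then $\mathrm P(r)$ holds if*
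$$b+ra<1,\qquad a+\frac{b-a}4<\frac1{r+1},\qquad \frac1r<b-\frac{b-a}3 .$$

In (a), any continuous density has the required lower bound. The server size $k$ stays fixed as $\varepsilon\to0$.

**Corollary 1 (Exponential durations).** *Let durations be unknown and exponential. Then $\mathbb ET^{\rm pool}\sim\mathbb E[V_1^2]/(\bar v\varepsilon)$.*

*(a) If $\mathrm P(r)$ holds for some $r\ge3$, then*
$$\mathbb ET^*=\mathbb ET^{\rm pool}+O(\varepsilon^{-2/r})\sim\frac{\mathbb E[V_1^2]}{\bar v\,\varepsilon}.$$

*(b) If $\mathbb EV_1>1/3$, then $\liminf\mathbb ET^*/\mathbb ET^{\rm pool}>1$.*

**Corollary 2 (Heavy-tailed durations).** *Under the hypotheses of Theorem 1, let durations be known, with $\mathbb P(D>y)=\Theta(y^{-\alpha})$ as $y\to\infty$, where $\alpha>1$. Then*
$$\frac{\mathbb ET^*}{\mathbb ET^{\rm pool}}\longrightarrow\begin{cases}1,&(\alpha-2)(r-2)>1,\\ \infty,&(\alpha-2)(r-2)<1.\end{cases}$$

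For example, $V\sim\mathrm{Unif}[0.1,0.5]$ satisfies Theorem 4(b) with $r=3$. With unknown exponential durations, $\mathbb ET^*\sim31/(150\varepsilon)$. With known Pareto durations, the optimum matches pooled SRPT when $\alpha>3$, and it is $\Theta(\varepsilon^{-1/2})$ for every $\alpha\in(1,3]$.

## 5 Proofs

Section 5.1 shows that a random batch can be packed with any guest. Section 5.2 deduces that almost every frame is nearly full, and Section 5.3 bounds the lag behind the reference. These three sections assume $\mathrm P(r)$. Sections 5.4–5.6 prove the remaining results.

### 5.1 Packing a Random Batch

Adding a job to $A$ raises $\nu(A,v)$ by between $0$ and $1$, because the sets containing that job have total weight at most $1$. The same holds for $\nu_*$.

**Lemma 1.** *There are $C_1$ and $\delta_0>0$ such that, if $\delta\le\delta_0$ and $A$ consists of $N\ge C_1\delta^{-1/(r-1)}$ independent copies of $V$, then*
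$$\mathbb E\,\nu_*(A)\ge(\mathbb EV_1+\gamma)N .$$

*Proof.* Put $\zeta=\gamma/6$ and fix $v\in\mathcal V$. No constant below depends on $v$. Every $v$-option has $r\le m\le1/v_{\min}$.

*Step 1: smoothing $\beta_v$.* Let $\kappa_s$ be the law on $\mathbb R^d$ with independent coordinates, the first $N(0,s^2)$ and the others uniform on $[-2s,-s]$. Fix $s>0$ with $\|f*\kappa_s-f\|_1\le\zeta$, and set $\delta_0=\zeta\min(s,1)$.

Replace each option $(z_1,\dots,z_m;g)$ by $(y_1,\dots,y_m;g)$, where
$$y_i=z_i+\xi_i-(\omega/m,0,\dots,0).$$
The noise has three independent parts:

- the first coordinates of the $\xi_i$ form an exchangeable centered Gaussian vector with variances $s^2$ and sum zero;
- their other coordinates are i.i.d. uniform on $[-2s,-s]$;
- $\omega$ is uniform on $[\delta/4,3\delta/4]$.

The new option leaves $\omega$ unused in resource 1 and at least $s$ unused in every other resource. It is therefore *robust*: it is $\delta$-full whenever $v$ is replaced by any $v'$ with $\|v'-v\|_\infty\le\delta/4$.

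Let $p_{m,g}(y_1,\dots,y_m)$ be the symmetrized density of the resulting measure on options of type $(m,g)$. Any $m-1$ of the Gaussian coordinates have a nondegenerate joint law. Together with $\omega$, they determine the first coordinates of the $y_i$ by an invertible affine map. Since $|\beta_v|\le1$, it follows that
$$p_{m,g}\le C/\delta,\quad\text{and every marginal of }p_{m,g}\text{ on at most }m-1\text{ jobs is at most }C.\tag{4}$$

Let $\varphi(y)=\sum_{m,g}m\int p_{m,g}(y,y_2,\dots,y_m)\,dy_2\cdots dy_m$ be the intensity of the jobs $y_i$. Without the shift by $\omega/m$, it would equal $f*\kappa_s$. A shift of size at most $\delta$ changes the $N(0,s^2)$ density by at most $\delta/s$ in $L^1$. Thus $\|\varphi-f\|_1\le2\zeta$.

Set $\chi=\min(1,f/\varphi)\mathbf 1\{f\ge\zeta\}$ and $q_{m,g}=p_{m,g}\prod_i\chi(y_i)$. The intensity of $q$ is at most $\varphi\chi\le f$. The mass removed is at most
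$$\int\varphi(1-\chi)\le\int(\varphi-f)^++\int_{f<\zeta}f\le3\zeta .$$
By (2), the total mass of $q$ is at least $\mathbb EV_1+2\gamma-3\zeta$.

*Step 2: weights on the sample.* Let $K_{m,g}=q_{m,g}/\prod_if(y_i)$, taken as zero where $q_{m,g}=0$. Write $A=\{V^{(1)},\dots,V^{(N)}\}$. Give each $m$-subset $e$ of $A$, together with the guest if $g=1$, the weight
$$N\binom Nm^{-1}K_{m,g}\big((V^{(j)})_{j\in e}\big).$$
The expected total weight is $N$ times the mass of $q$.

The weight on job 1 is $L_1=\sum_{m,g}mU_{m,g}$. Here $U_{m,g}$ is the average of $K_{m,g}(V^{(1)},\cdot)$ over all $(m-1)$-subsets of the other jobs. The intensity bound gives $\mathbb E[L_1\mid V^{(1)}]\le1$.

We bound the variance of $U_{m,g}$ given $V^{(1)}$. Disjoint subsets contribute independent terms. Pairs of subsets sharing $i\ge1$ jobs form a fraction $O(N^{-i})$ of all pairs. Let $K^{(i)}$ be the conditional mean of $K_{m,g}$ given job 1 and the shared jobs. The covariance of such a pair is at most
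$$\mathbb E\big[(K^{(i)})^2\mid V^{(1)}\big]\le\|K^{(i)}\|_\infty\,\mathbb E\big[K_{m,g}\mid V^{(1)}\big]\le\|K^{(i)}\|_\infty .$$
By (4) and the restriction to $f\ge\zeta$, this is at most $C$ for $i<m-1$ and at most $C/\delta$ for $i=m-1$. Hence, for $C_1$ large,
$$\operatorname{Var}(L_1\mid V^{(1)})\le C\Big(\frac1N+\frac1{\delta N^{r-1}}\Big)\le\zeta^2,$$
and so $\mathbb E(L_1-1)^+\le\zeta$.

Removing weight at most $(L_j-1)^+$ from the sets containing each job $j$ makes the weights feasible. Let $\nu'(A,v)$ be the value of the program restricted to robust sets. We have shown that
$$\mathbb E\,\nu'(A,v)\ge(\mathbb EV_1+2\gamma-4\zeta)N .$$

*Step 3: all guests at once.* Replacing one job changes $\nu'$ by at most $1$. By McDiarmid's inequality, $\nu'$ falls more than $\zeta N$ below its mean with probability at most $e^{-2\zeta^2N}$.

Choose a $\delta/4$-net of $\mathcal V$ with at most $(5/\delta)^d\le(5N^{r-1})^d$ points. By robustness, $\nu_*(A)$ is at least the minimum of $\nu'(A,v)$ over the net. For $C_1$ large, a union bound shows that this minimum is at least $(\mathbb EV_1+2\gamma-5\zeta)N$ with probability at least $1-\zeta$. Since $\mathbb EV_1+2\gamma\le1$ and $6\zeta=\gamma$, the lemma follows. ∎

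### 5.2 Almost Every Frame Is Nearly Full

We first choose the threshold $x$. Let $\bar G(a)=\sup_{a'\le a}G(a')$, which is almost surely finite for $a<D$. Since $V_1$ is atomless and independent of $D$, the head $h$ of a job satisfies
$$\mathbb Eh=\mathbb E\int_0^D\mathbf 1\{V_1\bar G(a)<x\}\,da,$$
and this expression is continuous in $x>0$. It tends to $1$ as $x\to\infty$. By (G2), it tends to $0$ as $x\to0$. We can therefore fix $x$ with
$$0<\mathbb E[D-h]\le\gamma/8 .$$
Head work then arrives at rate at most $1-\eta$, where $\eta=\mathbb E[V_1(D-h)]/\mathbb EV_1>0$.

Next fix $\tau_0\ge1$ with $\mathbb E(D-\tau_0)^+\le\gamma/8$, and set
$$N_0=C_1\delta^{-1/(r-1)},\qquad n=8\tau_0N_0/\gamma .$$
We take $\varepsilon_0\le\min(\gamma/8,\eta/2,\delta_0)$ and will decrease it once more below. By (2), $1\le\lambda\le1/v_{\min}$.

For a batch, define the nonincreasing function $\psi(\tau)=\nu_*(\{j:h_j>\tau\})$, and let $\Psi=\int_0^{\tau_0}\psi(\tau)\,d\tau$. Call its frame *good* if $\Psi\ge n$ and *bad* otherwise. Frame $0$ counts as good.

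**Lemma 2.** *Frames $k\ge1$ are bad independently, each with probability $p\le Ce^{-cn}$.*

*Proof.* Distinct batches are independent. The jobs of a batch with $D_j>\tau$ have i.i.d. requirements, and their expected number is $\lambda n\mathbb P(D>\tau)$. By Lemma 1,
$$\mathbb E\,\nu_*(\{j:D_j>\tau\})\ge(\mathbb EV_1+\gamma)\lambda n\,\mathbb P(D>\tau)-N_0 .$$
Deleting the jobs with $h_j\le\tau<D_j$ costs at most $1$ each. Integrating over $\tau$ gives
$$\mathbb E\Psi\ge\lambda n\Big(\mathbb EV_1+\gamma-\frac\gamma8-\frac\gamma8\Big)-\tau_0N_0\ge\Big(1+\frac\gamma2\Big)n .$$

Adding, removing or replacing one job changes $\Psi$ by at most $\tau_0$. So, if $N$ is the batch size,
$$|\mathbb E[\Psi\mid N]-\mathbb E\Psi|\le\tau_0\big(|N-\lambda n|+\sqrt{\lambda n}\big).$$
A Chernoff bound for $N$, followed by McDiarmid's inequality given $N$, proves the claim. ∎

**Lemma 3.** *In a good frame, Replay does work at rate at least $1-\delta$ as long as it is not caught up.*

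*Proof.* Let $\hat\nu(t)$ be the total weight of the solution in use at time $t$ of frame $k$. While $\hat\nu>0$, only $\delta$-full sets are served. Suppose that $\hat\nu$ first vanishes at a time $t_1$ in the frame, before the policy is caught up.

For $t\le t_1$, put $\tau(t)=\int_{kn}^t du/\hat\nu(u)$. Each job of the batch starts the frame at age zero and is served at rate at most $1/\hat\nu$. So every job of the batch with $h_j>\tau(t)$ is still a filler at time $t$. Monotonicity of $\nu_*$ gives $\hat\nu(t)\ge\psi(\tau(t))$.

In particular $\psi(\tau(t_1))=0$. Therefore
$$\Psi\le\int_0^{\tau(t_1)}\psi(\tau)\,d\tau=\int_{kn}^{t_1}\frac{\psi(\tau(t))}{\hat\nu(t)}\,dt\le t_1-kn<n,$$
which contradicts goodness. ∎

### 5.3 Proof of Theorem 2: Response Time of Replay

Let $W(c)$ be the unfinished head work in the reference at time $c$. Let $H(c,t)$ be the head work arriving in $(c,t]$. For a finite run $I$ of consecutive frames, let $B(I)$ be the number of bad frames in it. Define
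$$X(c)=\sup_{L\ge0}\big[H(c,c+L)-(1-\eta/2)L\big],\qquad Y(c)=n\sum_{I\ni c}\big(B(I)-\delta|I|\big)^+ .$$
The sum runs over all runs that contain the frame of $c$.

**Lemma 4.** *A job that completes at time $c$ in the reference completes under Replay by time*
$$c+\frac4\eta\big(2n+W(c)+X(c)+Y(c)\big).$$

*Proof.* By (3), the job is complete once $\sigma\ge c$. It therefore suffices to bound $L=t-c$ for any $t\ge c+2n$ with $\sigma(t)<c$. At such a time the policy is not caught up.

Let $u\le t$ be the last frame boundary at which a frame ended caught up. It exists because frame 1 ends caught up. Put $s=u-2n$, so that $s\le\sigma(u)<c$. Let $I$ be the run of frames meeting $[s,t]$, so that $|I|\le(t-s)/n+2$.

The policy is never caught up during $[u,t]$. By Lemma 3, the work it does in this interval is at least
$$(1-\delta)(t-u)-nB(I)\ge(1-2\delta)(t-s)-2n-Y(c).$$
By (3), the same work is at most
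$$\sum_{j\text{ arrives by }t}V_{j,1}\big(\max\{a_j(c),h_j\}-a_j(s)\big)\le(1-2\delta)(c-s)+W(c)+H(c,t).$$
Combining the two bounds gives
$$(1-2\delta)L\le2n+W(c)+Y(c)+X(c)+(1-\eta/2)L .$$
Since $2\delta\le\eta/4$, the lemma follows. ∎

Let $c_j$ be the completion time of job $j$ in the reference. We bound the reference's mean response time, and then the averages of $X(c_j)$, $W(c_j)$ and $Y(c_j)$ over jobs.

*The reference.* Slowing the server to speed $1-2\delta$ replaces each factor $1-\lambda c_i$ in (G4) by $1-2\delta-\lambda c_i$. Each original factor is at least $\varepsilon$. Hence
$$\mathbb ET^{\rm ref}\le\Big(\frac{\varepsilon}{\varepsilon-2\delta}\Big)^2\mathbb ET^{\rm pool}\le\Big(1+\frac{12\delta}\varepsilon\Big)\mathbb ET^{\rm pool}\le\frac1\delta.\tag{5}$$

*The term $X$.* Each $c_j$ is a stopping time for the arrival process marked with requirements and durations. So $X(c_j)$ is independent of the past. It is distributed as the stationary workload of an M/G/1 queue with sizes $V_1h$ and speed $1-\eta/2$. By (G2) and the Pollaczek–Khinchine formula, its mean is at most $2\lambda x^2/\eta$.

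*The term $W$.* Consider a maximal interval on which $W>0$. It starts with an arrival, and throughout it the reference serves only jobs of rank below $x$. No job can become recycled during it. By (G3), the reference serves only heads and at most one job that was already recycled.

The interval is thus contained in an M/G/1 busy period with load at most $(1-\eta)/(1-2\delta)\le1-\eta/2$. By (G2), the initial work and the job sizes have bounded second moments. So the length $Z$ of the interval and its number $J$ of arrivals have second moments at most $C$.

At most $J+1$ jobs complete in the interval, and $W\le Z$ throughout. Its expected contribution to $\sum_jW(c_j)$ is therefore at most $\mathbb E[(J+1)Z]\le C$. Charge this to the arrival that starts it. Renewal-reward over the reference's busy cycles shows that the average of $W(c_j)$ is at most $C$.

*The term $Y$.* Let $B_\ell\sim\mathrm{Bin}(\ell,p)$, and let $e_\ell$ be the $L^2$ norm of $(B_\ell-\delta\ell)^+$. Consider the jobs arriving by time $t$, and a run $I$ of $\ell$ frames starting with frame $k$. A job completing in the reference during $I$ is of one of two kinds.

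- It is present in the reference at time $(k-1)n$. This event is independent of $B(I)$, and job $j$ is present at no more than $T_j^{\rm ref}/n+1$ frame boundaries.
- It arrives between time $(k-1)n$ and the end of $I$. The number of these arrivals has $L^2$ norm at most $Cn\ell$, and only $k\le t/n+1$ can contribute.

We use independence for the first kind and Cauchy–Schwarz for the second. The average of $Y(c_j)$ is then at most
$$C\big(\mathbb ET^{\rm ref}+n\big)\sum_{\ell\ge1}\ell\,e_\ell .$$
With $i=\lfloor\delta\ell\rfloor+1$, we have $\mathbb P(B_\ell>\delta\ell)\le\binom\ell ip^i\le(3p/\delta)^i$. Hence $e_\ell\le\ell(3p/\delta)^{i/2}$.

By Lemma 2 and the choice of $n$, the probability $p$ vanishes faster than every power of $\delta$. For small $\delta$ the sum is therefore at most $C\delta^{-3}(p/\delta)^{1/2}$. Since $\mathbb ET^{\rm ref}+n\le C/\delta$, the average of $Y(c_j)$ is at most $1$ once $\varepsilon_0$ is small enough.

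Lemma 4 now gives $\mathbb ET^{\rm Replay}\le\mathbb ET^{\rm ref}+Cn$. Together with (5), this proves Theorem 2. ∎

### 5.4 Proof of Theorem 3: The Lower Bound

Put $\Lambda=1/\mathbb EV_1\ge\max(\lambda,1)$ and $\kappa=1-\Lambda/(r+1)>0$. Choose $u<\bar v$ and $L$ with
$$\Lambda\,\mathbb P(V_1>u)\le\kappa/8,\qquad\Lambda\,\mathbb E[D;D>L]\le\kappa/8 .$$
Let $M=8\Lambda L/\kappa$ and $\bar T=\mathbb E[T^\pi;V_1\le u]$. Since $T_j\ge D_j$, we have $\bar T\ge7/8$. We may therefore assume $\varepsilon<\kappa/8$.

We discard three parts of $[0,t]$. All the following bounds hold in expectation, up to $o(t)$. Under time-sharing, each set is counted with its share.

1. *Time when at least $r+1$ jobs are served.* The total service given is at most $\lambda t$, so this time is at most $(1-\kappa)t$.

2. *Time when more than $8\varepsilon/\kappa$ of resource 1 is unused.* A job present at $t$ either arrived after $t-\sqrt t$ or has response time at least $\sqrt t$. Since $\mathbb ET^\pi<\infty$, there are $O(\sqrt t)$ such jobs. Since $\mathbb ED<\infty$, truncating durations shows that their work is $o(t)$. The unused capacity thus totals $\varepsilon t$, and this time is at most $\kappa t/8$.

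3. *Time when some served job has $V_1>u$, or $D>L$, or response time above $M\bar T$.* By Markov's inequality, the total duration of these jobs is at most $(\kappa/8+\kappa/8+\Lambda L/M)t=3\kappa t/8$.

At least $\kappa t/2$ remains. During it, the served set has between $1$ and $r$ jobs and is $(8\varepsilon/\kappa)$-full. Its jobs arrived within $M\bar T$ of each other. Each such set is served for time at most $L$ in total, so the expected number of distinct such sets is at least $\kappa t/(2L)-o(t)$.

On the other hand, a sum of independent copies of $V_1$ has density at most $\|f\|_\infty$. The expected number of such sets in the Poisson input is therefore at most
$$\sum_{m=1}^r\lambda t\,(\lambda M\bar T)^{m-1}\,\|f\|_\infty\frac{8\varepsilon}\kappa\le Ct\,\varepsilon\,\bar T^{\,r-1}.$$
Comparing the two counts proves the theorem. ∎

### 5.5 Proof of Theorem 4: The Pooling Condition

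We use the following theorem of Wang and Wang [10].

> **(WW)** Suppose that a law has a monotone density on $[a,b]$, and that its mean is at distance at least $(b-a)/m$ from both endpoints. Then there are $m$ random variables with this law whose sum is constant.

**Part (a).** We measure requirements in the units of $U$, so every capacity is $k$. Let $\mu$ be the law of $U$. Choose a cube $Q$ with center $u$ and side $\Delta\le1$, and a constant $\kappa\in(0,1/2)$, such that
$$\mu\ge\kappa\,\mathrm{Unif}(Q),\qquad 2\kappa<\mathbb EU_1-\mathbb EU_l\quad(l\ge2).$$
Put $F=\lfloor\kappa r\rfloor$ and $\zeta=\kappa\Delta/8$. Partition $(0,1]^d$ into $J$ cells of side at most $\zeta$. Given $v$, we build a random $v$-option in three steps.

*The numbers of jobs.* Let $q=k-r\,\mathbb EU_1\in(0,1]$. Choose $g\in\{0,1\}$ with mean $q$. Choose $m\in\{r,r+1\}$ with mean
$$\bar m=(k-qv_1)/\mathbb EU_1\in[r,r+1].$$

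*The first $m-F$ jobs.* The measure $\mu'=(\bar m\mu-F\,\mathrm{Unif}(Q))/(\bar m-F)$ is a probability measure. Given $m$, round the numbers $(m-F)\mu'(\text{cell})$ randomly to neighboring integers, preserving their means and their sum. To do so, lay intervals of these lengths end to end and count the points of a uniformly shifted integer lattice in each. From each cell, draw that many jobs from $\mu'$ conditioned on the cell.

The total $O$ of these jobs has mean $\bar m\,\mathbb EU-Fu$. In every coordinate it always lies within $\zeta m+J+1$ of this mean.

*The last $F$ jobs.* The gap in resource 1 is $Z=k-gv_1-O_1$. It has mean $Fu_1$, and for large $k$,
$$|Z-Fu_1|\le\zeta m+J+2<F\Delta/4 .$$
Let $P_Z$ be the mixture of the uniform laws on the two halves of $[u_1-\Delta/2,u_1+\Delta/2]$ that has mean $Z/F$. For $F\ge4$, (WW) provides $F$ variables with law $P_Z$ and sum $Z$. Use them as first coordinates, and draw the other coordinates independently and uniformly from the sides of $Q$. Because $P_Z$ is affine in $Z$, each of these jobs has unconditional law $\mathrm{Unif}(Q)$.

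Resource 1 is now exactly full. Each resource $l\ge2$ has total at most
$$\bar m\,\mathbb EU_l+(\zeta+\kappa)(r+1)+J+2.$$
For large $k$ this is at most $\bar m\,\mathbb EU_1\le k$.

The $m$ jobs have intensity $(\bar m-F)\mu'+F\,\mathrm{Unif}(Q)=\bar m\mu$. Let $\beta_v$ be the law of the option divided by $\bar m$. Then $\mathrm P(r)$ holds with $\theta=q/(r+1)$.

**Part (b).** For real $y$, let $P(y)$ be the affine combination of the uniform laws on the two halves of $[a,b]$ that has mean $y$. By hypothesis, $P^+=P(1/r)$ and $P^-=P(1/(r+1))$ have positive densities. At the midpoint, the first jumps strictly up and the second jumps strictly down. The law of $V$ is $\mu=\kappa P^++(1-\kappa)P^-$ for some $\kappa\in(0,1)$.

As $v$ ranges over $[a,b]$, the number $y=(1-v)/r$ stays in a compact subset of $(a,b)$. Let $R$ be the uniform law on the longest subinterval of $[a,b]$ centered at $y$. Its density is monotone on $[a,b]$ and bounded uniformly in $v$. Write $P(y)=\xi P^++(1-\xi)P^-$, where $\xi$ is also bounded. For every $q$,
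$$\mu=qR+(\kappa-q\xi)P^++\big(1-\kappa-q(1-\xi)\big)P^-+q\big(P(y)-R\big).$$

The last term has zero mass and zero first moment. Add it to the $P^+$ term if the density of $R$ is nonincreasing, and to the $P^-$ term otherwise. For a small $q>0$ independent of $v$, both terms keep positive monotone densities and their original means.

By (WW), these two terms split into groups of $r$ and $r+1$ jobs respectively, each with sum $1$. Likewise $qR$ splits into groups of $r$ jobs with sum $1-v$, for which we set $g=1$. This proves $\mathrm P(r)$ with $\theta=q/r$. ∎

### 5.6 Proofs of Theorem 1 and the Corollaries

**Theorem 1.** The lower bound follows from (1) and Theorem 3. The upper bound is Theorem 2 with $\delta=\varepsilon/4$.

Now suppose that $R=\varepsilon^{1/(r-1)}\mathbb ET^{\rm pool}\to\infty$. Taking $\delta=\varepsilon R^{-(r-1)/r}$ in Theorem 2 gives
$$\mathbb ET^{\rm Replay}\le\big(1+CR^{-(r-1)/r}\big)\,\mathbb ET^{\rm pool}.\tag{6}$$
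With (1), this proves the last claim. Note that (6) uses only $\mathrm P(r)$. ∎

**Corollary 1.** By memorylessness, the expected work in the system equals the expected sum of $V_1$ over the jobs present. Little's law and the Pollaczek–Khinchine formula then give $\mathbb E[V_1T^{\rm pool}]=\mathbb E[V_1^2]/\varepsilon$.

Gittins gives priority to smaller $V_1$, so $\mathbb E[T^{\rm pool};V_1\le u]$ stays bounded for each $u<\bar v$. Hence
$$u\,\mathbb ET^{\rm pool}-O(1)\le\mathbb E[V_1^2]/\varepsilon\le\bar v\,\mathbb ET^{\rm pool}.$$
Letting $u\uparrow\bar v$ gives the pooled asymptotics. Part (a) follows from (1) and (6), with $R=\Theta(\varepsilon^{-(r-2)/(r-1)})$.

For (b), every policy holds at least as much work as the pooled system at all times. So the lower limit of the average of $V_1T^\pi$ is at least $\mathbb E[V_1^2]/\varepsilon$. Theorem 3 with $r=2$ gives
$$\bar v\,\mathbb ET^\pi\ge\frac{\mathbb E[V_1^2]}\varepsilon+(\bar v-u)\,\mathbb E[T^\pi;V_1\le u]\ge\frac{\mathbb E[V_1^2]+c(\bar v-u)}\varepsilon,$$
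which proves (b). ∎

**Corollary 2.** The size $V_1D$ also has tail $\Theta(y^{-\alpha})$. For such sizes, SRPT has mean response time $\Theta(\varepsilon^{-(\alpha-2)/(\alpha-1)})$ if $\alpha>2$, and polylogarithmic in $1/\varepsilon$ if $\alpha\le2$; see [13]. The inequality $\frac{\alpha-2}{\alpha-1}>\frac1{r-1}$ is equivalent to $(\alpha-2)(r-2)>1$, and likewise for the reverse inequality. Theorem 1 gives both limits. ∎

## 6 Conclusion

Under the pooling condition, the optimal mean response time with continuous requirements is governed by two delays: that of the pooled queue, and the time $\varepsilon^{-1/(r-1)}$ needed to find jobs that fit together. Replay achieves the larger of the two up to a constant factor. It achieves the exact leading constant when the pooled delay dominates.

Our upper bound does not cover simultaneous bottlenecks, distributions that cannot be packed perfectly, or nonpreemptive service. It also excludes bottleneck requirements arbitrarily close to zero, and so does not apply to the densities on $(0,1]$ simulated in [1]. Replay solves a large linear program, and we have neither optimized its constants nor simulated it. A cheaper rule for choosing fillers with the same guarantee would be of practical interest.
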